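# A Bits-per-Parameter Law for Nonconvex Training from Supersamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the conditional mutual information (CMI) of every learning algorithm that ends at a nondegenerate stationary point or an isolated local minimum of a possibly nonconvex objective. Suppose that the model has $d$ real parameters, that its reweighted objectives have at most $N$ nondegenerate stationary points, and that the example weights carry Gaussian jitter of size $s$. With $\Lambda=\ln N+d\ln(1/s)$, the CMI is at most $\Lambda+O(d\ln(2+\Lambda/d))$. The output is observed exactly, it may be chosen adversarially, and no Lipschitz constant or norm enters. For a fixed ReLU network with a piecewise polynomial loss and $n$ examples, this is $(1+o(1))\log_2 n$ bits per parameter, and the constant $1$ is attained. Networks with attention, normalization and cross-entropy obey the same law with constant $3$. For least squares with Gaussian label noise no jitter is needed: the loss-difference informations of Wang and Mao (2023) sum to $O(d\ln n)$.

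## 1 Introduction

An algorithm generalizes if its output carries little information about its training sample (Russo and Zou, 2016; Xu and Raginsky, 2017). Steinke and Zakynthinou (2020) measure this information on a supersample of $n$ pairs, with a hidden bit selecting the training instance in each pair. Later work replaced the weights by the predictions (Harutyunyan et al., 2021) and by the losses (Hellström and Durisi, 2022). Wang and Mao (2023) keep only the loss difference of each pair. They view the result as a communication rate, and show that for interpolating classifiers it determines the test error exactly.

These quantities can be measured by retraining, but it is much harder to say in advance why they should be small. Wang and Mao note that their bounds treat training as a black box, and ask whether the trajectories of gradient methods can be exploited. The standard a priori bounds need compression, discrete predictions, privacy or stability. Others rely on real or virtual noise that masks the gradients (Negrea et al., 2019; Neu et al., 2021). The obstacle for general nonconvex training is that one real number can store the whole sample, and a training procedure can deliberately do so (Song et al., 2017). Experiments nevertheless suggest a capacity of a few bits per parameter that hardly depends on numerical precision (Morris et al., 2025).

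We prove a law of this kind using only the end point of training. **1)** We bound the CMI by the logarithm of the number of stationary points plus a cost per parameter (Theorem 3.1). This gives expected and high-probability generalization bounds for every bounded loss (Corollary 3.1). **2)** At a price of $O(d\ln n)$, it suffices to count the stationary points of objectives with only $2d$ examples (Theorem 3.2). **3)** We deduce bounds of $(1+o(1))d\ln n$ for piecewise polynomial networks and $(3+o(1))d\ln n$ for all tame networks (Theorem 3.3). **4)** We bound the loss-difference information of unmodified least-squares training under label noise (Theorem 4.1). **5)** We show that the coefficients of $\ln N$ and $d\ln(1/s)$ cannot be reduced, and that some noise is necessary (Theorem 5.1).

All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Probability and Information Theory Notation

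Information is measured in nats. The letter $C$ denotes a universal constant that may change from line to line. We write $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$ and $\mathrm{Hel}^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$.

Let $U$ be uniform on a finite set, and let $\Psi$ have density $p_u$ given $U=u$ with respect to a measure $\nu$. For $1<\alpha\le\infty$, put
$$\mathcal S_\alpha(U;\Psi)=\int\|p_U(t)\|_\alpha\,d\nu(t),$$
where the norm is taken over $U$. Sibson's information is $\frac{\alpha}{\alpha-1}\ln\mathcal S_\alpha$. It obeys data processing and is at least $I(\Psi;U)$ (Verdú, 2015). A superscript $\tilde z$ indicates conditioning on $\widetilde Z=\tilde z$.

### 2.2 Generalization Error

The training sample is $S=(Z_1,\dots,Z_n)\sim\mu^n$, and we assume $n\ge d$. An algorithm outputs $W\in\mathbb R^d$ or a failure symbol $\bot$, which we treat as one extra hypothesis. The output is evaluated by a measurable loss $\ell(w,z)\in[0,1]$, which need not be the training loss.

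Let $L_\mu(w)$ and $L_S(w)$ be the population and empirical risks. We write $L_\mu=\mathbb EL_\mu(W)$ and $\mathrm{Err}=\mathbb E[L_\mu(W)-L_S(W)]$.

### 2.3 Supersample Setting

The supersample $\widetilde Z$ has i.i.d. entries $\widetilde Z_{i,j}\sim\mu$ for $i\le n$ and $j\in\{0,1\}$. An independent uniform $U\in\{0,1\}^n$ selects $Z_i=\widetilde Z_{i,U_i}$. Let $\Delta L_i=\ell(W,\widetilde Z_{i,1})-\ell(W,\widetilde Z_{i,0})$. Wang and Mao (2023, Theorem 3.2) prove
$$|\mathrm{Err}|\le\frac1n\sum_{i=1}^n\sqrt{2I(\Delta L_i;U_i)}.\tag{1}$$
For a zero-one loss that vanishes on the training sample, their Theorem 3.3 gives
$$L_\mu=\frac1{n\ln2}\sum_{i=1}^nI(\Delta L_i;U_i).\tag{2}$$

A *readout* is a continuous map $\psi$ from $\mathbb R^d$ to a Euclidean space. It may depend on $\widetilde Z$. We put $\Psi=\psi(W)$, with $\psi(\bot)=\bot$, and assume that $\Psi$ and $\widetilde Z$ determine the losses on the supersample. If $\psi(w)=w$, then $I(\Psi;U\mid\widetilde Z)$ is the CMI. If $\psi$ lists the real-valued predictions on the supersample, it is the functional CMI.

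### 2.4 Training Objectives

Let $\gamma_1,\dots,\gamma_n$ be standard Gaussians, independent of each other and of $(\widetilde Z,U)$. We study objectives of the form
$$F(w)=r(w)+\sum_{i=1}^n\big[a(w,Z_i)+\gamma_i\,g(w,Z_i)\big].\tag{3}$$

**Definition 2.1 (Smooth model).** The triple $(r,a,g)$ is a *smooth model of ratio* $B\ge1$ if its functions are $C^2$ in $w$ and $\nabla a(w,z)=\lambda(w,z)\nabla g(w,z)$ for scalars $|\lambda(w,z)|\le B$.

There are two main examples, each with a noise level $s\in(0,1]$.

* *Jittered weights.* For any training loss $f$, take $F=r+\sum_i(1+s\gamma_i)f(\cdot,Z_i)$. Here $a=f$, $g=sf$ and $B=1/s$.
* *Label noise.* Let $Z=(X,Y^\circ)$ with $|Y^\circ|\le1$, and let the predictor satisfy $|h_w|\le1$. The learner sees $Y_i=Y_i^\circ+s\gamma_i$ and uses $r(w)+\frac12\sum_i(h_w(X_i)-Y_i)^2$. Up to a constant, this is (3) with $a=\frac12(h_w-Y^\circ)^2$, $g=-sh_w$ and $B=2/s$.

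A stationary point is *nondegenerate* if its Hessian is invertible.

**Definition 2.2 (Stationary count).** $N_k\ge1$ is the least upper bound on the number of nondegenerate stationary points of
$$r(w)+\langle c,w\rangle+\sum_{j=1}^k\big[y_ja(w,z_j)+v_jg(w,z_j)\big]$$
over all instances $z_j$, all real $y_j,v_j$ and all $c\in\mathbb R^d$.

To include ReLUs, we also call $(r,a,g)$ a *model* if it is a limit of smooth models of ratio $B$, locally uniformly in $w$ for each $z$. Then $N_k$ denotes the supremum of the counts along the approximating sequence.

**Definition 2.3 (Convergent algorithm).** An algorithm is a measurable function of $S$, $\gamma$ and an independent seed. It is *convergent* for the readout $\psi$ if, almost surely, one of the following holds.

1. The model is smooth and $W$ is a nondegenerate stationary point of $F$.
2. $W$ lies in a compact set $\mathcal K$ on which $F$ and $\psi$ are constant, and $F$ is strictly larger on the rest of some neighborhood of $\mathcal K$.
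3. $W=\bot$.

Case 2 includes every strict local minimum. With the prediction readout, it also includes minima that are isolated only up to a compact group of symmetries of the network. The weights could then encode all of $S$ through their position in $\mathcal K$, so passing to predictions or losses is essential.

## 3 Generalization Bounds via Counting Stationary Points

### 3.1 Stationary-Point CMI Bound

Our main result is the following.

**Theorem 3.1.** *Let $\Lambda=\ln N_n+d\ln B$. For every model, every convergent algorithm, every supersample $\tilde z$ and every $\alpha\in[2,\infty)$,*
$$\ln\mathcal S^{\tilde z}_\alpha(U;\Psi)\le\Lambda+Cd\ln\alpha.$$
*Consequently,*
$$I^{\tilde z}(\Psi;U)\le\mathcal I:=\Lambda+Cd\ln(2+\Lambda/d).$$

The theorem resembles the bound $\ln N$ for a class of $N$ hypotheses, but here the candidates move with the data. Each of the $2^n$ training sets has its own stationary points, whose exact coordinates could reveal $U$. The theorem limits the extra information in those coordinates to about $\ln B$ nats per parameter. The algorithm may even inspect $\gamma$ and choose the most revealing stationary point.

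The proof has three steps. First, the Kac–Rice formula bounds the density of $W$ by the expected density of stationary points. Second, we delete most of the training set and reweight the rest. At every $w$, with probability $e^{-O(d)}$, this loses only a factor $e^{O(d)}B^d$ of that density. Third, deletion acts on $U$ as an erasure channel, and hypercontractivity of this channel turns the comparison into a moment bound.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1,*
$$\sum_{i=1}^nI(\Delta L_i;U_i)\le\sum_{i=1}^nI(\Delta L_i;U_i\mid\widetilde Z)\le\mathcal I,\qquad|\mathrm{Err}|\le\sqrt{2\mathcal I/n}.$$
*In the interpolating setting of (2), $L_\mu\le\mathcal I/(n\ln2)$. In general, with probability at least $1-\delta$,*
$$L_\mu(W)-L_S(W)\le2\sqrt{\frac{\Lambda+Cd+\ln(1/\delta)}n}.$$

Thus the $n$ loss-difference channels of Wang and Mao have total rate at most $\mathcal I$. The loss is arbitrary, so it may also be the decision of a membership-inference attack.

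### 3.2 CMI Bound from Small Subproblems

For exponential nonlinearities, the general bounds on $N_n$ grow too quickly with $n$ to be useful. The next result avoids them.

**Theorem 3.2.** *For every model, every convergent algorithm and every $\tilde z$,*
$$I^{\tilde z}(\Psi;U)\le\ln\mathcal S^{\tilde z}_\infty(U;\Psi)\le3d\ln(Cn)+d\ln B+\ln N_{2d}.$$

A stationary point generally depends on all $n$ examples. Its distribution is nevertheless dominated by a mixture of problems with $2d$ examples each. Of these, $d$ cancel the gradient and the other $d$ account for the Hessian determinant.

### 3.3 Bits per Parameter in Neural Networks

A *network* is a function of $(w,z)$ obtained by composing finitely many ReLUs and $C^2$ maps between Euclidean spaces. It is *piecewise polynomial* if these maps are polynomials. This covers ReLU and max-pooling architectures with squared or hinge loss and $\ell_1$ or squared $\ell_2$ penalties.

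A network is *tame* if its maps are definable in one o-minimal expansion of the real field. This also covers softmax attention, sigmoids, GELU, cross-entropy, and layer normalization with a positive offset (Wilkie, 1996; Speissegger, 1999).

**Theorem 3.3.** *Fix $s$ and networks $r$ and $f$ in the jittered-weights model. For label noise, fix $r$ and a network $h$ that ends with clipping to $[-1,1]$. The following hold for all convergent algorithms and all $\tilde z$, with implied constants depending only on the networks and $s$.*

*(a) For piecewise polynomial networks, $I^{\tilde z}(\Psi;U)\le d\ln n+O(\ln\ln n)$.*

*(b) If $r,a,g$ are polynomials in $w$ of degree at most $\Delta$, then $\Lambda\le d\ln(\Delta B)$. The information is therefore bounded independently of $n$.*

*(c) For tame networks, $I^{\tilde z}(\Psi;U)\le3d\ln n+O(1)$.*

Bounds of order $d\ln n$ were known for binary predictions, with $d$ the VC dimension (Harutyunyan et al., 2021). They come from counting labelings of the supersample. Theorem 3.3 applies to exact logits and, at strict local minima, to the weights themselves.

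## 4 Generalization Bounds via Label Noise

In the label-noise model, the learner adds no randomness of its own. Theorem 3.1 then conditions on the noiseless supersample. Conditioning on all $2n$ observed labels would be useless, because these labels and a fitted sample mean already determine $U$ almost surely. The unconditional loss-difference information in (1) does not have this defect.

Give each of the $2n$ instances its own independent label noise. In this section $\ell$ is any $[0,1]$-valued function of the prediction, the input and the *observed* label. Both $\Delta L_i$ and $\mathrm{Err}$ refer to this loss.

**Theorem 4.1.** *In the label-noise model, every algorithm that is convergent for the prediction readout satisfies*
$$\sum_{i=1}^nI(\Delta L_i;U_i)\le C\Lambda_*,\qquad|\mathrm{Err}|\le C\sqrt{\Lambda_*/n},$$
*where $\Lambda_*=\min\{\ln N_n+d\ln(2B),\ \ln N_{2d}+d\ln(2nB)\}$.*

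For a fixed tame network, $\Lambda_*\le d\ln n+O(1)$. The theorem covers deterministic optimizers run on the ordinary penalized least-squares objective, whenever their limit is as in Definition 2.3. The network need not contain the true regression function.

## 5 Tightness Results

**Theorem 5.1.** *Fix $d$ and $s\in(0,1]$, and consider jittered weights with $\psi(w)=w$. There is one piecewise polynomial network for which (a) and (b) hold as $n\to\infty$.*

*(a) Some distributions and convergent algorithms have $I(W;U\mid\widetilde Z)\ge(1-o(1))\,d\ln n$.*

*(b) Some distributions, zero-one losses and convergent interpolating algorithms have $\sum_iI(\Delta L_i;U_i)\ge(\ln2-o(1))\,d\ln n$.*

*For $r(w)=|w|^2/2$ and $f(w,z)=-\langle w,z\rangle$ we have $N_n=1$, and the minimizer satisfies (c) and (d).*

*(c) For some distribution, $\liminf_nI(W;U\mid\widetilde Z)\ge d\ln(1/s)-d$.*

*(d) If instead $s=0$ and $d=1$, then for every $n$ some distribution and loss give $\mathrm{Err}\ge1-1/n$.*

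Part (a) matches Theorem 3.3(a). Its network has $\ln N_n\le d\ln n+O(1)$, so it also shows that the coefficient of $\ln N_n$ in Theorem 3.1 is optimal. Part (b) shows that the order is the same for loss differences. Parts (c) and (d) show that the dependence on the noise is necessary.

## 6 Limitations and Other Related Literature

**Limitations.** The bounds are vacuous when $d\ge n$. Some restriction of this type is unavoidable, since in high dimension accuracy can force information of order $n$ into the weights (Attias et al., 2024) and the loss differences (Yueksel, 2026). We have not computed the universal constants, and the architecture-dependent terms in Theorem 3.3 can be large. The results therefore need not improve numerically on the trivial bound for weights stored at low precision. We do not know whether the constant $3$ for tame networks can be reduced to $1$.

The count $N_k$ includes saddle points and negative reweightings, so it can far exceed the number of minima met in training. Exact convergence also matters, because an approximate solution can hide data in its last digits. Noise at the scale of the optimization error repairs this. If $\psi(w)=w$ and $|W'-W|\le\epsilon$, then releasing $W'+\mathcal N(0,\epsilon^2I/d)$ costs at most $\frac d2\ln2$ further nats, by the Gaussian channel capacity formula.

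**Other Related Work.** Steinke and Zakynthinou (2020) derive CMI bounds from compression, VC dimension and privacy. Hanneke and Wang (2026) obtain optimal evaluated CMI for realizable VC learning. Sefidgaran et al. (2025) bound the information in a projected and quantized surrogate of the output. Objective perturbation (Chaudhuri et al., 2011) is the closest mechanism to ours, but it calibrates its noise to bounded gradients. Its nonconvex version (Neel et al., 2020) uses a global optimization oracle.

Several ingredients of our proofs are classical. Kac–Rice densities (Azaïs and Wschebor, 2009) have been used for estimators by Skovgaard (1990) and Barber and Janson (2022). Lemma B.1 is inspired by the moving barrier of Batson et al. (2012) and the expected determinants of Marcus et al. (2015). The counting in Theorem 3.3 follows the approach to VC dimension of Goldberg and Jerrum (1995) and Karpinski and Macintyre (1997). The passage from Sibson's information to tail bounds follows Esposito et al. (2021).

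## 7 Concluding Remarks

With a small amount of noise in the example weights or the labels, convergence alone limits what a trained model reveals about membership in its training set. The limit depends on the number of parameters and the number of stationary points, whatever route the optimizer takes. A natural next question is whether $d$ can be replaced by an effective dimension of the solution, which would bring overparameterized networks within reach.

## Appendix A. Some Useful Definitions and Lemmas

**Lemma A.1 (Kac–Rice).** *Let $F=F_0+\sum_{i\le m}\gamma_iF_i$, with $C^2$ functions $F_i$ and a standard Gaussian vector $\gamma$. Let $O$ be the set of $w$ at which $\nabla F(w)$ has nonsingular covariance. For measurable $\chi\ge0$,*
$$\mathbb E\sum_w\chi(w,\gamma)=\int_Op_{\nabla F(w)}(0)\,\mathbb E\big[|\det\nabla^2F(w)|\,\chi(w,\gamma)\,\big|\,\nabla F(w)=0\big]\,dw,$$
*where the sum runs over the nondegenerate stationary points in $O$.*

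*Proof.* Split $O$ into Borel pieces on each of which a fixed matrix $G_J=(\nabla F_i)_{i\in J}$, $|J|=d$, is invertible. Fix the coefficients outside $J$. Then $w$ is stationary exactly when $\gamma_J=\kappa(w)$, for a $C^1$ map $\kappa$ with $|\det D\kappa|=|\det\nabla^2F|/|\det G_J|$. For measurable $\chi'\ge0$, the area formula gives
$$\int\chi'(w,\kappa(w))\frac{|\det\nabla^2F(w)|}{|\det G_J(w)|}\,dw=\int\sum_{w:\ \kappa(w)=v,\ \det D\kappa(w)\ne0}\chi'(w,v)\,dv.\tag{4}$$
Include the density of $\gamma_J$ in $\chi'$, average over the other coefficients, and sum over the pieces. ∎

We call the integrand with $\chi=1$ the *intensity* of $F$, and set it to zero outside $O$.

**Lemma A.2 (Polynomials).** *Let $Q$ be a real polynomial of degree at most $k$.*

*(a) Suppose $Q$ is univariate. Take $k+1$ equally spaced nodes spanning an interval of length $L$, all within distance $D$ of $t$. Then $|Q(t)|\le(2eD/L)^k\max_{\rm nodes}|Q|$.*

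*(b) If $Q$ has $d$ variables, $k=d$ and $\zeta\sim\mathcal N(0,I_d)$, then $Q(\eta)^2\le3^de^{|\eta|^2/3}\,\mathbb EQ(\zeta)^2$ for every $\eta$.*

*(c) Suppose the inputs are independent standard Gaussians and bits, and each bit takes each value with probability at least $b\in(0,\frac12]$. Then*
$$\Pr\big(Q^2\ge\tfrac12\mathbb EQ^2\big)\ge\tfrac14(b/9)^k,\qquad\|Q\|_2\le(9/b)^{k/2}\|Q\|_1.$$

*Proof.* For (a), the absolute Lagrange coefficients sum to at most $(kD/L)^k2^k/k!$.

For (b), expand $Q$ in orthonormal Hermite polynomials $H_\beta$ and apply Cauchy–Schwarz. Mehler's formula gives
$$\sum_{|\beta|\le d}H_\beta(\eta)^2\le2^d\sum_\beta2^{-|\beta|}H_\beta(\eta)^2=2^d(4/3)^{d/2}e^{|\eta|^2/3}.$$

For (c), we have $\mathbb EQ^4\le(9/b)^k(\mathbb EQ^2)^2$ for bits (O'Donnell, 2014, Theorem 10.21). The same holds with Gaussian inputs, which are limits of normalized sums of fair signs. Now apply the Paley–Zygmund and Hölder inequalities. ∎

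**Lemma A.3 (Erasure hypercontractivity).** *Let $U$ consist of independent fair bits, and let $V$ reveal each bit independently with probability $\rho$. If $q\ge2$ and $(q-1)\rho\le1$, then $\|\mathbb E[\chi(V)\mid U]\|_q\le\|\chi(V)\|_2$.*

*Proof.* For one bit, write $\mathbb E[\chi\mid U]=\mathbb E\chi+\beta(-1)^U$. Then $\beta=\mathrm{Cov}(\chi,\mathbb E[(-1)^U\mid V])$, so $\beta^2\le\rho\,\mathrm{Var}\,\chi$. Bonami's two-point inequality bounds the squared $q$-norm by $(\mathbb E\chi)^2+(q-1)\beta^2\le\mathbb E\chi^2$. The inequality tensorizes by Minkowski's integral inequality. ∎

We also use the following standard facts.

* **(F1)** $\mathcal S_\alpha(U;\Psi)$ is the supremum of $\mathbb E\chi(U,\Psi)$ over $\chi$ with $\|\chi(U,t)\|_{\alpha/(\alpha-1)}\le1$ for all $t$. Continuous $\chi$ suffice. Hence $\mathcal S_\alpha$ is lower semicontinuous under weak convergence, as are $\mathrm{Hel}^2$ and mutual information.
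* **(F2)** If a fair bit selects between $P$ and $Q$, the information of the outcome about the bit lies between $\frac12\mathrm{Hel}^2(P,Q)$ and $\mathrm{Hel}^2(P,Q)$. Also $\mathrm{Hel}^2\le\frac12D_{\rm KL}$.
* **(F3)** If unit vectors $e_i$ and weights $c_i\ge0$ satisfy $\sum_ic_ie_ie_i^\top=I$, then $\sum_ic_iD_{\rm KL}(P_{\langle e_i,X\rangle}\|\mathcal N(0,1))\le D_{\rm KL}(P_X\|\mathcal N(0,I))$ (Carlen and Cordero-Erausquin, 2009).

## Appendix B. Omitted Proofs in Section 3

### B.1 Reduction to Smooth Objectives of Full Rank

Fix $\tilde z$. Let $F^{(k)}$ be the objective of the $k$th approximating smooth model plus $k^{-1}\sum_{j\le d}\gamma_{n+j}w_j$, where the $\gamma_{n+j}$ are new independent Gaussians. For a smooth model, use the model itself at every $k$. By Sard's theorem, all stationary points of $F^{(k)}$ are almost surely nondegenerate.

Among them, choose $W_k$ to minimize $|\psi(W_k)-\psi(W)|$ up to $1/k$. The candidates are countable, so the choice can be made measurable by the Lusin–Novikov theorem. Set $W_k=\bot$ if $W=\bot$ or if there is no candidate.

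We claim that $\psi(W_k)\to\Psi$ almost surely. In case 1 of Definition 2.3, this follows from the inverse function theorem. In case 2, take a compact neighborhood of $\mathcal K$ on which $F$ is minimized exactly on $\mathcal K$. There $F^{(k)}\to F$ uniformly, so the minimizers of $F^{(k)}$ approach $\mathcal K$. They are eventually interior, hence stationary, and their readouts tend to $\Psi$.

By (F1) and data processing, it suffices to bound $\mathcal S_\alpha(U;W_k)$ uniformly in $k$. We fix $k$ and drop it from the notation.

Regard the added terms as $d$ further rows, each with two identical entries having $a=0$ and $g=w_j/k$. Extend $U$ by $d$ irrelevant bits and put $m=n+d$. Any reweighting of the new rows is a linear term, which Definition 2.2 allows.

For given $u$ and $w$, let $G$ be the $d\times m$ matrix of the gradients of $g$ at the selected entries. It has rank $d$. Let $D=\mathrm{diag}(\lambda_i)$. For $x=(y,v)\in\mathbb R^{2m}$, consider the objective $r+\sum_i(y_ia_i+v_ig_i)$ built on the selected entries. Its gradient at $w$ is the affine function
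$$A(x)=\nabla r(w)+G(Dy+v).$$
Its Hessian determinant at $w$ is a polynomial $P(x)$ of degree at most $d$. The actual objective has $x=(\mathbf 1,\gamma)$, and we denote its intensity by $q_u$.

Given $U=u$, the law of $W$ on $\mathbb R^d$ has a density bounded by $q_u$, by Lemma A.1. Allowing $1$ for the symbol $\bot$, we get
$$\mathcal S_\alpha(U;W)\le1+\int\|q_U(w)\|_\alpha\,dw.\tag{5}$$

### B.2 A Sparse Sample That Spans Every Direction

**Lemma B.1.** *Let $GG^\top=I_d$ and $0<p\le\frac12$. Let $K$ be diagonal with independent $\mathrm{Poisson}(p)$ entries, and put $\Sigma=GKG^\top$. With probability at least $\frac12(p^2/4e)^d$,*
$$\Sigma\succeq\tfrac p2I\quad\text{and}\quad\det\Sigma\le(8/p)^d.\tag{6}$$

*Proof.* Let $K(t)$ consist of independent unit-rate Poisson processes, and put
$$M_t=GK(t)G^\top+(p/2-t)I.$$
A jump at column $G_i$ changes $\det M_t$ by $G_i^\top\mathrm{adj}(M_t)G_i$. These changes sum to $\mathrm{tr\,adj}(M_t)$, while the drift is $-\mathrm{tr\,adj}(M_t)$. As $\det M_t$ is a polynomial in Poisson counts, it is a martingale.

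Stop when $M_t$ first fails to be positive definite. All jumps are positive semidefinite, so at that time $M_t$ is positive semidefinite and singular. Let $\mathcal E$ be the event of not stopping by time $p$. On $\mathcal E$ we have $0\prec M_p=\Sigma-\frac p2I$, and optional stopping gives
$$(p/2)^d=\mathbb E[\mathbf 1_{\mathcal E}\det M_p]\le\mathbb E[\mathbf 1_{\mathcal E}\det\Sigma].$$

Next, $(\det\Sigma)^2\le(\mathrm{tr}\,\Sigma/d)^{2d}\le e^{\mathrm{tr}\,\Sigma}$. Since $|G_i|\le1$ and $\sum_i|G_i|^2=d$, it follows that $\mathbb E(\det\Sigma)^2\le e^{p(e-1)d}\le e^d$. Cauchy–Schwarz now gives $\Pr(\mathcal E)\ge(p^2/4e)^d$. By Markov's inequality, the determinant bound in (6) fails with probability at most $(ep^2/64)^d\le\frac12(p^2/4e)^d$. ∎

### B.3 Deleting Most of the Sample

**Lemma B.2.** *Let $0<p\le\frac1{12}$, and let $R$ contain each row independently with probability $3p$. There are functions $\tilde q_{R,u_R}\ge0$, each of integral at most $N_n$ and depending on $u$ only through $u_R$, such that for all $u$ and $w$,*
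$$q_u(w)\le B^dp^{-Cd}\Big(\mathbb E_R\sqrt{\tilde q_{R,u_R}(w)}\Big)^2.$$

*Proof.* **Step 1: a reference objective.** Draw $\theta$ uniformly from $2d+1$ equally spaced points spanning $[p/2,p]$. Given $\theta$, draw independently for each row
$$\xi_i=(y_i,v_i)=\begin{cases}(1,\gamma_i)&\text{with probability }\theta,\\(\beta_i/p,\,0)&\text{otherwise,}\end{cases}\qquad\beta_i\sim\mathrm{Bernoulli}(p).$$
Independently, draw $K$ as in Lemma B.1 and a standard Gaussian vector $\gamma'$. Draw $\tau$ uniformly from $d+1$ equally spaced points spanning $[B/p^2,2B/p^2]$. The reference coefficients are
$$x=\xi+(0,\tau K^{1/2}\gamma').$$
Their law depends on neither $w$ nor $u$.

Let $\hat q$ be the intensity of this objective given $(\xi,K,\tau)$, averaged over $\tau$. By Lemma A.1, $\int\hat q\le N_n$. We will show that for each fixed $u$ and $w$,
$$\Pr\big(\hat q(w)\ge B^{-d}p^{Cd}q_u(w)\big)\ge p^{Cd}.\tag{7}$$

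Multiplying $A$ by $(GG^\top)^{-1/2}$, with $P$ unchanged, rescales both intensities by the same factor. So we may assume $GG^\top=I$. Put $\eta=-A(\mathbf 1,0)$ and $\Pi=I-G^\top G$.

Condition on a value of $K$ satisfying (6). Define the affine map and the polynomial
$$\mathrm{pr}(x)=x-\big(0,\,KG^\top\Sigma^{-1}A(x)\big),\qquad\tilde P=P\circ\mathrm{pr}.$$
The map $\mathrm{pr}$ takes values in $\{A=0\}$ and fixes that set pointwise. The polynomial $\tilde P$ has degree at most $d$. Write $\varrho=\|\tilde P(\mathbf 1,\gamma)\|_2$.

**Step 2: an upper bound on $q_u$.** We have $A(\mathbf 1,\gamma)=G\gamma-\eta$. Conditionally on this vector being zero, $\gamma$ has the law of $G^\top\eta+\Pi\gamma$. Hence
$$q_u(w)=\varphi_I(\eta)\,\mathbb E|\tilde P(\mathbf 1,G^\top\eta+\Pi\gamma)|.$$
For each value of $\Pi\gamma$, apply Lemma A.2(b) to $\zeta\mapsto\tilde P(\mathbf 1,G^\top\zeta+\Pi\gamma)$. For an independent standard Gaussian $\zeta$, the vector $G^\top\zeta+\Pi\gamma$ is standard Gaussian. Therefore
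$$q_u(w)\le\varphi_I(\eta)\,3^{d/2}e^{|\eta|^2/6}\varrho\le e^{-|\eta|^2/3}\varrho.\tag{8}$$

**Step 3: the determinant survives deletion.** Each monomial of $\tilde P^2$ involves at most $2d$ rows, and every moment of $\xi_i$ is affine in $\theta$. Thus $\theta\mapsto\mathbb E[\tilde P(\xi)^2\mid\theta]$ is a polynomial of degree at most $2d$. It equals $\varrho^2$ at $\theta=1$. By Lemma A.2(a), it is at least $(p/4e)^{2d}\varrho^2$ at some grid value. Condition on that value of $\theta$.

Each $\xi_i$ is a quadratic polynomial in two bits and a Gaussian. Lemma A.2(c), with $k=2d$ and $b=p/2$, shows that
$$|\tilde P(\xi)|\ge p^{Cd}\varrho\tag{9}$$
with probability at least $\frac14(p/18)^{2d}$.

Next, $A(\xi)=G\omega-\eta$ with $\omega_i=\lambda_i(y_i-1)+v_i$. The $\omega_i$ are independent and centered. By Hoeffding's lemma they are sub-Gaussian with variance proxy $1+B^2/4p^2\le B^2/p^2$. Integrating the resulting bound on $\mathbb Ee^{\langle t,G\omega\rangle}$ over a Gaussian $t$ gives
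$$\mathbb E\exp\big(p^2|G\omega|^2/4B^2\big)\le2^{d/2}.$$
For a large enough $C$, Markov's inequality shows that
$$|G\omega|^2\le CB^2d/p^3\tag{10}$$
fails with probability at most $\frac18(p/18)^{2d}$. Multiplying the probabilities for $K$, $\theta$ and $\xi$, we find that (6), (9) and (10) hold together with probability at least $p^{Cd}$.

**Step 4: a lower bound on $\hat q$.** Fix such $K$ and $\xi$. Given $\tau$, the vector $A(x)$ has law $\mathcal N(A(\xi),\tau^2\Sigma)$. It is independent of $\mathrm{pr}(x)$, because the two are jointly Gaussian and $(I-KG^\top\Sigma^{-1}G)KG^\top=0$. So the law of $x$ given $A(x)=0$ is that of $\mathrm{pr}(x)$, and
$$\hat q(w)=\mathbb E_{\tau,\gamma'}\Big[\varphi_{\tau^2\Sigma}(A(\xi))\,\big|\tilde P\big(\xi+(0,\tau K^{1/2}\gamma')\big)\big|\Big].$$

By (6) and (10), the exponent of the Gaussian density has absolute value at most
$$\frac{|A(\xi)|^2}{\tau^2p}\le\frac{2p^3}{B^2}\big(|\eta|^2+|G\omega|^2\big)\le\frac{|\eta|^2}3+Cd.$$
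Its normalizing factor is at least $B^{-d}p^{Cd}$.

For each $\gamma'$, the polynomial factor has degree at most $d$ in $\tau$. By Lemma A.2(a) at $\tau=0$, its absolute value has grid average at least $(4e)^{-d}|\tilde P(\xi)|/(d+1)$. With (9), we obtain
$$\hat q(w)\ge B^{-d}p^{Cd}e^{-|\eta|^2/3}\varrho.$$
Together with (8), this proves (7).

**Step 5: the retained rows.** Given $\theta$, the pairs $(\xi_i,K_{ii})$ are independent, and each is nonzero with probability at most $3p$. Enlarge the set of nonzero rows by independent coin flips to a set $R$ with inclusion probability exactly $3p$.

Define $\tilde q_{R,u_R}=\mathbb E[\hat q\mid R]$. Rows outside $R$ have zero coefficients, so this function depends only on $R$ and $u_R$. Its integral is at most $N_n$. Jensen's inequality gives $\mathbb E\sqrt{\tilde q}\ge\mathbb E\sqrt{\hat q}$, and (7) finishes the proof. ∎

### B.4 Proof of Theorem 3.1

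Take $p=1/(6\alpha)$ and $V=(R,U_R)$. Lemma B.2, followed by Lemma A.3 with $q=2\alpha$, gives for every $w$
$$\|q_U(w)\|_\alpha\le B^dp^{-Cd}\,\big\|\mathbb E\big[\sqrt{\tilde q_V(w)}\,\big|\,U\big]\big\|_{2\alpha}^2\le B^dp^{-Cd}\,\mathbb E\tilde q_V(w).$$
Integrating and using (5) gives $\mathcal S_\alpha\le N_nB^d\alpha^{Cd}$, which is the first claim.

For the second claim, take $\alpha=2+\Lambda/d$ in $I\le\frac\alpha{\alpha-1}\ln\mathcal S_\alpha$, and note that $\Lambda/(\alpha-1)\le d$. ∎

### B.5 Proof of Corollary 3.1

The bits are independent of each other and of $\widetilde Z$. Hence
$$\sum_iI(\Delta L_i;U_i)\le\sum_iI(\Delta L_i;U_i\mid\widetilde Z)\le\sum_iI(\Psi;U_i\mid\widetilde Z)\le I(\Psi;U\mid\widetilde Z).$$
The bounds in expectation follow from (1), (2) and Cauchy–Schwarz.

For the tail bound, let $\chi=\exp(t\sum_i(-1)^{U_i}\Delta L_i)$. With $\tilde z$ and the readout held fixed, Hoeffding's lemma gives $\|\chi\|_2\le e^{t^2n}$. By (F1) and Theorem 3.1 with $\alpha=2$, we have $\mathbb E\chi\le e^{\Lambda+Cd+t^2n}$. Jensen's inequality over the unselected instances then gives
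$$\mathbb Ee^{tn(L_\mu(W)-L_S(W))}\le e^{\Lambda+Cd+t^2n}.$$
Apply Markov's inequality with $t^2=(\Lambda+Cd+\ln(1/\delta))/n$. ∎

### B.6 Proof of Theorem 3.2

Use the reduction of Section B.1, and fix $u$ and $w$. Choose $d$ rows $J$ that maximize $|\det G_J|$. By Cramer's rule, all entries of $G_J^{-1}G$ lie in $[-1,1]$.

For $x=(y,v_{J^c})$, let $\kappa(x)$ be the value of $v_J$ that makes $A$ vanish. Let $\hat P(x)$ be the corresponding value of $P$. At $x=(\mathbf 1,\gamma_{J^c})$,
$$q_u(w)=|\det G_J|^{-1}\,\mathbb E\big[\varphi_I(\kappa(x))\,|\hat P(x)|\big].$$

Let $x_T$ be $x$ with all rows outside $T$ set to zero. Each monomial of $\hat P$ involves at most $d$ rows, so inclusion–exclusion gives
$$\hat P(x)=\sum_{|T'|\le d}\ \sum_{T\subseteq T'}(-1)^{|T'\setminus T|}\hat P(x_T).$$
The choice of $J$ ensures that $|\kappa(x_T)-\kappa(x)|_\infty\le mB+\sum_{i\notin J}|\gamma_i|$. Since $\varphi_I(\kappa)\le e^{1/2-|\kappa|_\infty/(mB)}$, it follows that
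$$\varphi_I(\kappa(x))\le e^{3/2}\exp\Big(\frac1m\sum_{i\notin J}|\gamma_i|-\frac{|\kappa(x_T)|_\infty}{mB}\Big).$$
Integrating out the Gaussians outside $T$ costs at most $\mathbb Ee^{|\gamma_1|}\le4$. Thus $q_u\le C\sum_{T\subseteq T',\,|T'|\le d}Q_{J,T}$, where
$$Q_{J,T}(w)=\frac1{|\det G_J|}\,\mathbb E\Big[\exp\Big(\frac1m\sum_{i\in T\setminus J}|\gamma_i|-\frac{|\kappa(x_T)|_\infty}{mB}\Big)|\hat P(x_T)|\Big].$$
We set $Q_{J,T}=0$ where $G_J$ is singular.

The function $Q_{J,T}$ depends only on the supersample entries selected in $J$ and $T$, of which there are at most $2d$. So (4) gives
$$\int Q_{J,T}\le4N_{2d}\int_{\mathbb R^d}e^{-|v|_\infty/(mB)}dv=4N_{2d}\,d!\,(2mB)^d.$$
To dominate $\max_uq_u$, sum over all possible entries. There are at most $(2m)^d/d!$ choices for $J$ and at most $(4m+1)^d$ for the pair $T\subseteq T'$. As $m\le2n$, we obtain $\int\max_uq_u\le(Cn)^{3d}B^dN_{2d}$. Now apply (5). ∎

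### B.7 Proof of Theorem 3.3

Replace each ReLU by $t\mapsto\epsilon\sigma(t/\epsilon)$, where $\sigma(t)=\max(t,0)$ for $|t|\ge1$ and $\sigma(t)=(3+8t+6t^2-t^4)/16$ otherwise. The function $\sigma$ is $C^2$, and the smoothed networks converge locally uniformly as $\epsilon\to0$.

Write clipping as $\mathrm{ReLU}(t+1)-\mathrm{ReLU}(t-1)-1$. Its smoothed version stays in $[-1,1]$ because $0\le\sigma'\le1$. Hence the smoothed models have the required ratio $B$.

(a) Fix an instance. For each unit and each assignment of polynomial pieces to the preceding units, the pre-activation plus or minus $\epsilon$ is a polynomial in $w$. Discard those polynomials that vanish identically. At most $b$ polynomials remain, and on each of their strict sign patterns the network is a polynomial. All degrees are at most $\Delta$. Here $b\ge1$ and $\Delta$ depend only on the architecture.

An objective in Definition 2.2 with $n$ examples is therefore a polynomial on each strict sign pattern of at most $(n+1)b$ polynomials. Warren (1968) shows that $M\ge d$ polynomials of degree at most $\Delta$ in $d$ variables have at most $(4e\Delta M/d)^d$ strict sign patterns.

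Every point lies in the closure of the region of some such pattern. Since the objective is $C^2$, a nondegenerate stationary point there is also one for the corresponding polynomial. By Bézout's theorem, each polynomial has at most $\Delta^d$ such points. Hence
$$N_n\le\big(4e\Delta^2b(n+1)/d\big)^d,$$
and Theorem 3.1 applies.

(b) Bézout's theorem gives $N_n\le\Delta^d$.

(c) The nondegenerate stationary points form a discrete set. It is definable uniformly in $\epsilon$, $c$, and the $2d$ instances with their coefficients. In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). Thus $N_{2d}$ is finite and independent of $n$, and Theorem 3.2 applies. ∎

## Appendix C. Omitted Proofs in Section 4

Here $\widetilde Z$ denotes the noiseless supersample. We first show that the output reveals little about most of the individual noise variables.

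**Lemma C.1.** *Given $\widetilde Z=\tilde z$ and $U=u$,*
$$\sum_{i\le n}\mathrm{Hel}^2\big(P_{\Psi,\gamma_i},\,P_\Psi\otimes\mathcal N(0,1)\big)\le C\Lambda_*.$$

*Proof.* By Section B.1, lower semicontinuity and data processing, we may assume a smooth objective of full rank and take $\Psi=W$.

For each $w$, put $c(w)=\det(2\pi GG^\top)^{-1/2}$. Then normalize $G$ and define $\eta$ and $\Pi$ as in Lemma B.2. Let $\Gamma_w=\mathcal N(G^\top\eta,\Pi)$ be the law of $\gamma$ given that $w$ is stationary. Write $P_w=P(\mathbf 1,\cdot)$, let $\|P_w\|$ be its norm in $L^2(\Gamma_w)$, and set
$$\mathcal Z=\int c(w)\,e^{-|\eta|^2/4}\,\|P_w\|\,dw.$$

We first bound $\mathcal Z$. The model $(r,a,\tau g)$ has intensity
$$c(w)\,\tau^{-d}e^{-|\eta|^2/2\tau^2}\,\mathbb E|P_w(G^\top\eta+\tau\Pi\gamma)|.$$
Average over $d+1$ equally spaced values of $\tau$ spanning $[2,4]$. By Lemma A.2(a) at $\tau=1$ and Lemma A.2(c), the average is at least $C^{-d}$ times the integrand of $\mathcal Z$. Each intensity has integral at most $N_n$, and also at most $(Cn)^{3d}B^dN_{2d}$ by Section B.6. Hence $\ln\mathcal Z\le C\Lambda_*$.

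Draw $w$ from the normalized integrand of $\mathcal Z$, and then draw $\gamma\sim\Gamma_w$. By Lemma A.1, the law of $(W,\gamma)$ on $\{W\ne\bot\}$ has density at most
$$\mathcal Z\,e^{-|\eta|^2/4}\,|P_w(\gamma)|/\|P_w\|\tag{11}$$
with respect to this reference law.

Let $\mathbb E'$ denote expectation restricted to $\{W\ne\bot\}$, and put $\mathcal D=\mathbb E'D_{\rm KL}(P_{\gamma|W}\|\Gamma_W)$. Factor the density into its marginal and conditional parts, and take expected logarithms. By Jensen's inequality the marginal part contributes at least $-1/e$. So (11) yields
$$\mathcal D-1\le C\Lambda_*-\tfrac14\mathbb E'|\eta|^2+\mathbb E'\ln\big(|P_W(\gamma)|/\|P_W\|\big).$$
By (11), $\mathbb E'[|P_W|/\|P_W\|]\le\mathcal Z$, so $\mathcal D$ is finite. The Donsker–Varadhan inequality, applied to $\ln(P_w^2/\|P_w\|^2)$, bounds the last term by $\mathcal D/2$. Therefore
$$\mathcal D+\mathbb E'|\eta|^2\le C\Lambda_*.\tag{12}$$

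Fix $w$ and put $t_i=|G_i|^2$, so that $\sum_it_i=d$. The $i$th marginal of $\Gamma_w$ is $\Gamma_{w,i}=\mathcal N((G^\top\eta)_i,1-t_i)$. Apply (F3) in the range of $\Pi$ to the normalized columns of $\Pi$, with weights $1-t_i$. This gives
$$\sum_{i:\,t_i\le1/2}D_{\rm KL}(P_{\gamma_i|w}\|\Gamma_{w,i})\le2D_{\rm KL}(P_{\gamma|w}\|\Gamma_w).$$
For these indices, $D_{\rm KL}(\Gamma_{w,i}\|\mathcal N(0,1))\le\frac12((G^\top\eta)_i^2+t_i)$. There are at most $2d$ other indices, and $\mathrm{Hel}^2\le1$. By (F2) and the triangle inequality,
$$\sum_i\mathrm{Hel}^2\big(P_{\gamma_i|w},\mathcal N(0,1)\big)\le C\big(D_{\rm KL}(P_{\gamma|w}\|\Gamma_w)+|\eta|^2+d\big).$$
Average over $W$ and use (12). By (F2) and (F3), the event $W=\bot$ contributes at most $\Pr(\bot)\ln(1/\Pr(\bot))\le1$. ∎

**Proof of Theorem 4.1.** The variable $\Delta L_i$ is a function of $\widetilde Z$, $\Psi$ and the two noises in row $i$. Let $P_j$ be the joint law of these variables given $U_i=j$. Let $P_j^\circ$ be the same law with the two noises redrawn independently. By data processing, (F2) and the triangle inequality,
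$$I(\Delta L_i;U_i)\le3\big[\mathrm{Hel}^2(P_0,P_0^\circ)+\mathrm{Hel}^2(P_0^\circ,P_1^\circ)+\mathrm{Hel}^2(P_1^\circ,P_1)\big].$$

The middle term is at most $2I(\Psi;U_i\mid\widetilde Z)$. These terms sum to at most $2I(\Psi;U\mid\widetilde Z)\le C\Lambda_*$, by Theorems 3.1 and 3.2.

The noise of the unselected entry is independent of everything else. By joint convexity, the two outer terms add up to at most
$$2\,\mathbb E\,\mathrm{Hel}^2\big(P_{\Psi,\gamma_i|\widetilde Z,U},\,P_{\Psi|\widetilde Z,U}\otimes\mathcal N(0,1)\big).$$
Lemma C.1 bounds the sum of these over $i$. The bound on $\mathrm{Err}$ follows from (1), applied to the observed instances. ∎

## Appendix D. Omitted Proofs in Section 5

For (a) and (b), let $M=\lfloor n/(d\ln^2n)\rfloor$. An instance contains a uniform coordinate vector $e\in\{e_1,\dots,e_d\}$, an independent uniform $t\in\{0,\dots,M-1\}$, and further independent fields that the training loss ignores. Take $r=0$ and
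$$f(w,z)=-\mathrm{ReLU}\big(1-(\langle e,w\rangle-2t)^2\big).$$

By Chernoff and Gaussian tail bounds, with probability $1-o(1)$ every pair $(e,t)$ occurs at least $\frac12\ln^2n$ times and has positive total weight. On this event, every point of $2\{0,\dots,M-1\}^d$ is a strict local minimum of $F$. Off this event, the algorithms below output $\bot$.

(a) Give each instance a uniform tag in $\mathbb Z_M^d$. Let $T$ be the sum of the training tags, and output $W=2T$. Two independent selections from the same random supersample give the same $T$ with probability at most $2^{-n}+M^{-d}$. Jensen's inequality then gives $H(T\mid\widetilde Z)\ge-\ln(2^{-n}+M^{-d})$. Since $T$ is a function of $(\widetilde Z,U)$,
$$I(W;U\mid\widetilde Z)\ge H(T\mid\widetilde Z)-\Pr(W=\bot)\,d\ln M=(1-o(1))\,d\ln n.$$

(b) Give each instance independent marks $b_{k,t}\sim\mathrm{Bernoulli}(\rho)$ for $k\le d$ and $t<M$, where $(1-\rho)^n=(\ln M)/M$. At $w=2(t_1,\dots,t_d)$, put $\ell(w,z)=\max_kb_{k,t_k}$. Put $\ell=0$ at all other outputs.

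With probability at least $1-d/M$, every $k$ has a value $t_k$ whose mark vanishes on the whole training sample. Output the corresponding point if it exists, and $\bot$ otherwise. This algorithm interpolates, and
$$L_\mu=(1-o(1))\big(1-(1-\rho)^d\big)=(1-o(1))\frac{d\ln n}n.$$
Now apply (2).

(c) Let $Z$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Then $W=\sum_iZ_i+s\sum_i\gamma_iZ_i$. Condition on the supersample, center the first sum, and divide both sums by $\sqrt n$. For almost every sequence of rows, the two sums converge jointly to independent Gaussians with covariances $I/(2d)$ and $s^2I/d$. The first sum is a function of $U$. Data processing, lower semicontinuity and Fatou's lemma give
$$\liminf_nI(W;U\mid\widetilde Z)\ge\frac d2\ln\Big(1+\frac1{2s^2}\Big)\ge d\ln(1/s)-d.$$

(d) Let $Z$ be uniform on $\{(n+1)^j:1\le j\le n^2\}$. The digits of $W=\sum_iZ_i$ in base $n+1$ list the training sample. Let $\ell(w,z)=1$ exactly when the digit of $w$ corresponding to $z$ is zero. The training loss is $0$ and the population loss is at least $1-1/n$. ∎
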